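# The sample complexity of classification with high-dimensional zero-inflated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated latent Gaussian copula is a model for skewed measurements with many zeros. Its classification direction can be estimated from about $s\log p$ observations when it has $s$ non-zero entries. We ask when the Bayes risk itself can be approached. Sparsity of the direction is not enough: even for $s=2$, order $p$ observations are needed. On the other hand, when $\log p=o(n)$, any estimator of the latent correlation matrix that is consistent in operator norm can be converted into a Bayes-consistent classifier. If the latent graph has maximum degree $d$, order $\min(p,d^2\log p)$ observations give any fixed excess risk. This is optimal up to constants when $d$ is bounded or a fixed power of $p$, and up to a logarithmic factor for every $d$.

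## 1 Introduction

Sequencing studies often aim to predict a binary outcome from many covariates that are skewed and frequently zero. Latent Gaussian copula models describe such data by one correlation matrix and leave the margins unspecified (Liu et al., 2009; Fan et al., 2017; Yoon et al., 2020). Chung, Ni and Gaynanova (2022) built a classifier on this model. They proved that an $s$-sparse latent classification direction $\beta^*$ can be estimated with squared error $O_p(s\log p/n)$. To assign a label, they integrate out the latent values behind the zeros under the fitted model. These theorems do not bound the misclassification error, and they leave open whether any rule can approach the Bayes risk when $p\gg n$.

For continuous covariates, high-dimensional copula classifiers have risk guarantees (Han et al., 2013; Zhao and Wegkamp, 2014; Mai and Zou, 2015). In that setting each latent value can be recovered from its covariate. Work on missing covariates describes the Bayes predictor and gives rates that depend on the dimension or on the distribution of missing patterns (Le Morvan et al., 2020; Ayme et al., 2022). Bhattacharyya et al. (2025) estimate the parameters of a censored Gaussian vector. To our knowledge, the sample complexity of classification in the zero-inflated model has not been determined for $p\gg n$.

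Zeros cause two difficulties. First, the Bayes rule is not sparse. When an active covariate is zero, its neighbors carry information about its latent value. Some of those neighbors are also zero, so the dependence can spread to all $p$ covariates. Second, the Bayes formula is unstable. Small errors in its parameters add up across coordinates, and a plug-in rule can be no better than guessing although all estimates are uniformly consistent.

To address the first difficulty, we show that the posterior probability is close to a sum of interactions whose order does not depend on $p$. This step uses a decay estimate of a kind known from low-degree approximation under dependent measures (Chandrasekaran et al., 2026; arXiv:2612.44755; see also Feng et al., 2026). To address the second, we take from the fitted model only the *mean contrasts* of that sum, and recompute its coefficients on the training data. Mean contrasts are stable under operator norm perturbations in every dimension.

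The contributions are: (a) a reduction from Bayes-consistent classification to operator norm estimation, with unknown margins; (b) a classifier that needs order $\min(p,d^2\log p)$ observations when the latent graph has degree $d$; (c) a matching lower bound, which holds even if $\beta^*$ has two non-zero entries.

Section 2 describes the model and the classifier, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Notation

For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. Vector norms are written $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. For a matrix, $|\cdot|_\infty$ is the largest absolute entry, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The standard normal density and distribution function are $\phi$ and $\Phi$. We take $p\ge2$. Positive constants $c,C$ may change from line to line and depend only on $M$ and $\kappa$ in Assumptions 1–2.

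### 2.2 Model

**Definition 1** (Chung et al., 2022). Let $Z=(Z_0,\dots,Z_p)\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix. The label and the covariates are
$$Y=1(Z_0>\Delta_0),\qquad X_j=1(Z_j>\Delta_j)\,g_j(Z_j),\quad j=1,\dots,p,$$
where $g_j$ is positive and strictly increasing on $(\Delta_j,\infty)$. The matrix $\Sigma$, the thresholds $\Delta_j$ and the functions $g_j$ are unknown.

Write $\Omega=\Sigma^{-1}$. The classification direction is $\beta^*=-(\Omega_{10},\dots,\Omega_{p0})^\top/\Omega_{00}$.

### 2.3 Classification rule

Let $\eta(X)=\mathbb P(Y=1\mid X)$. The Bayes rule is $1(\eta>1/2)$, and we denote its error by $R^*$. The excess risk of a rule $\delta$ is $\mathcal E(\delta)=\mathbb P\{\delta(X)\ne Y\}-R^*$. The following example shows that accurate parameters cannot simply be substituted into $\eta$.

**Example.** Let $Z_j=rZ_0+\sqrt{1-r^2}\,\xi_j$, with $r=1/(2\sqrt p)$, independent standard normal $\xi_j$, and all thresholds zero. Then $R^*$ stays below $1/2$, because $p^{-1/2}\sum_{j\ge1}\operatorname{sign}(Z_j)$ and $Z_0$ have a Gaussian limit with positive correlation.

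Use the true $\Sigma$, but overestimate every latent covariate value and covariate threshold by $p^{-1/4}$. The resulting log-posterior $\ell$ of $Z_0$ satisfies $-2\le\ell''\le-1$ and $\ell'(0)=r(1-r^2)^{-1}\sum_j m_j$. Here $m_j=Z_j+p^{-1/4}$ if $Z_j>0$, and otherwise $m_j$ is a constant in $[-\sqrt{2/\pi},0]$. Thus $\mathbb Em_j\ge p^{-1/4}/2$ and $\ell'(0)\ge p^{1/4}/4-O_p(1)$. The plug-in rule predicts 1 with probability tending to one, so its error tends to $1/2$.

### 2.4 Estimation of the latent correlation matrix

The classifier accepts any symmetric pilot estimator $\widehat\Sigma$. We use two standard ones.

The indicators $B_j=1(Z_j>\Delta_j)$, $0\le j\le p$, are observed. Let $\widehat R$ be their tetrachoric correlation matrix. Its diagonal is one. Its $(j,l)$ entry is the correlation in $(-1,1)$ for which a thresholded bivariate normal vector reproduces the empirical table of $(B_j,B_l)$, or zero if there is no such value. The *dense pilot* is $\widehat R$.

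For the *sparse pilot*, minimize $|\omega|_1$ subject to $|\widehat R\omega-e_j|_\infty\le\lambda$ for each $j$ (Cai et al., 2011). Let $\widehat\Omega$ be a symmetric matrix closest to the matrix of solutions in maximum column $\ell_1$ norm (Yuan, 2010), and set $\widehat\Sigma=\widehat\Omega^{-1}$.

### 2.5 Estimation of the classification rule

Let $\mathcal V_k$ be the span of the square-integrable functions that depend on at most $k$ covariates. On $\{0,\dots,q\}^p$ it has the basis $\prod_{j:\nu_j\neq0}1(w_j=\nu_j)$. Here $\nu\in\{0,\dots,q\}^p$, and its *order* $|\nu|$, the number of non-zero entries, is at most $k$.

Let $\partial_{jl}f$ be the value of $f$ with $w_j$ set to $l$, minus its value with $w_j$ set to $0$. Put $\partial_\nu=\prod_{j:\nu_j\ne0}\partial_{j\nu_j}$, with $\partial_0f=f$. The *mean contrasts* of $f\in\mathcal V_k$ under a distribution $P$ are
$$\mu^P(f)=(\mathbb E_P\,\partial_\nu f)_{|\nu|\le k}.$$
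The function $\partial_\nu f$ equals the coefficient of index $\nu$ plus terms involving only coefficients of higher order. Hence $f\mapsto\mu^P(f)$ is a triangular bijection. Mean contrasts are the coordinates of $f$ in the Appell, or Wick, basis of $P$ (Avram and Taqqu, 1987).

Fix a tolerance $\varepsilon$, and let $k=\lceil\log^{1/5}(1/\varepsilon)\rceil$ and $q=k^2+1$. Take $n$ observations independent of $\widehat\Sigma$. Split them into a binning batch and batches numbered $0,\dots,k$, each of size $n_0=\lfloor n/(k+2)\rfloor$.

1. **Bin the covariates.** Let $\widehat F_j$ be the empirical distribution functions in the binning batch, with $Y$ as variable $0$. Put $\widehat\Delta_j=\Phi^{-1}\{\widehat F_j(0)\}$. For $j\ge1$ and $0\le l\le k^2$, put
$$\tilde t_{jl}=\widehat\Delta_j+l/k,\qquad x_{jl}=\min\{x:\widehat F_j(x)\ge\Phi(\tilde t_{jl})\},\qquad W_j=\sum_l1(X_j>x_{jl}).$$
2. **Fit under the pilot model.** Let $\tilde Z\sim N(0,\widehat\Sigma+\varepsilon I)$, $\tilde Y=1(\tilde Z_0>\widehat\Delta_0)$ and $\tilde W_j=\sum_l1(\tilde Z_j>\tilde t_{jl})$. Call this known distribution $Q$. Let $\tilde f$ minimize $\mathbb E_Q\{\tilde Y-f(\tilde W)\}^2$ over $\mathcal V_k$.
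3. **Calibrate.** For $r=k,k-1,\dots,0$, choose the coefficients of order $r$ of $\widehat f\in\mathcal V_k$ so that, for each $|\nu|=r$, the average of $\partial_\nu\widehat f(W)$ over batch $r$ equals $\mathbb E_Q\,\partial_\nu\tilde f$.

The classifier is $\widehat\delta(X)=1\{\widehat f(W)>1/2\}$. If a step is undefined, set $\widehat\delta=0$. For fixed $\varepsilon$, these steps involve polynomially many Gaussian rectangle probabilities of dimension at most $2k$, and linear systems of polynomial size.

## 3 Theoretical Results

**Assumption 1** (Thresholds). $|\Delta_j|\le M$ for $0\le j\le p$.

**Assumption 2** (Condition number). $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$, where $\kappa>1$.

**Assumption 3** (Latent graph). Each row of $\Omega$ has at most $d$ non-zero off-diagonal entries, where $1\le d\le p$.

Chung et al. (2022) also make Assumptions 1–2. Assumption 3 implies that $\beta^*$ is $d$-sparse, and it is vacuous for $d=p$. The graph is unknown and its edges may be arbitrarily weak.

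We first describe the Bayes rule.

**Theorem 1.** *Under Assumption 2, for every $k\ge1$,*
$$\inf_{f\in\mathcal V_k}\|\eta-f\|\le Ck^{-c}.$$
*This holds whenever each $X_j$ is a nondecreasing function of $Z_j$.*

The space $\mathcal V_k$ is too large to fit by regression when $p\gg n$. The next theorem shows that a pilot estimator and calibration are enough. It assumes no sparsity.

**Theorem 2.** *Under Assumptions 1–2, let $0<\varepsilon<1/2$ and $n\ge\varepsilon^{-3}\log p$. Then*
$$\mathbb E\,\mathcal E(\widehat\delta)\le C\{\log(1/\varepsilon)\}^{-c}+\mathbb P(\|\widehat\Sigma-\Sigma\|_{\rm op}>\varepsilon).$$

If $\log p=o(n)$ and $\widehat\Sigma$ is consistent in operator norm, letting $\varepsilon\to0$ slowly gives Bayes consistency. Any structure that makes $\Sigma$ estimable in operator norm therefore makes the Bayes rule learnable.

Let $n^*(\alpha;p,d)$ be the smallest $n\ge1$ for which some classifier trained on $n$ observations has $\mathbb E\,\mathcal E\le\alpha$ under every distribution satisfying Assumptions 1–3.

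**Theorem 3.** *For $0<\alpha<1$,*
$$n^*(\alpha;p,d)\le \exp(C\alpha^{-C})\,\min(p,\ d^2\log p).$$

**Theorem 4.** *Let $d_*=\min(d,\sqrt p)$. There is $\alpha_0>0$, depending only on $\kappa$, such that for $\alpha\le\alpha_0$,*
$$n^*(\alpha;p,d)\ge c\left[\log p+d_*^2\log\{e\min(d_*,p/d_*^2)\}\right].$$
*The bound holds even if all thresholds are zero and $\beta^*$ has at most two non-zero entries.*

The two bounds differ by at most a factor of order $\log p$, and they match at every polynomial scale.

**Corollary 1.** *Fix $0<\alpha\le\alpha_0$. If $d$ is bounded, or $d=\lceil p^\gamma\rceil$ for a fixed $\gamma\in(0,1]$, then*
$$n^*(\alpha;p,d)\asymp\min(p,\ d^2\log p).$$

Taking $d=p$ in Theorem 4 shows that the condition $s\log p=o(n)$ of Chung et al. (2022) does not permit uniform Bayes consistency, for any classifier. Without zeros, $\eta$ would depend only on the $s$ active covariates.

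The order $d^2\log p$ is familiar from operator norm estimation of sparse matrices (Cai and Zhou, 2012). That lower bound concerns a whole matrix and does not imply one for a single label. To prove Theorem 4, we attach the label to a tree whose zeros spread its influence over many leaves. Further covariates are joined to the leaves by edges too weak to locate. Together these covariates lower the Bayes risk by a constant.

## 4 Discussion

In the zero-inflated copula model, the sample size needed for classification is governed by the dependence among the covariates. At polynomial scales, fewer observations than covariates suffice when the latent degree is below $\sqrt p$, and order $p$ observations are needed from $\sqrt p$ onward.

The bounds are sharp in $p$ and $d$ in the sense of Corollary 1. We do not claim that they are sharp in $\alpha$, and the dependence on $\alpha$ in Theorem 3 is probably far from optimal. A logarithmic gap remains when $d$ grows more slowly than every power of $p$, and just below $d=\sqrt p$. The classifier is a theoretical construction and has not been evaluated numerically. A practical version, and an extension to unbounded condition numbers, remain open.

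## Appendix: Proofs of theoretical results

By Assumption 2, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Put $\sigma^2=1/(2\kappa)$ and write
$$Z=U+\sigma\xi,\qquad U\sim N(0,\Sigma-\sigma^2I),\quad\xi\sim N(0,I),$$
with $U$ and $\xi$ independent. Given $U$, the label and the covariates are independent. We write $g_S=\mathbb E(g\mid X_S)$, $\eta_{-j}=\mathbb E(Y\mid X_{-j})$ and $I_j=\eta-\eta_{-j}$. The letter $K$ denotes any quantity of the form $\exp(Ck^4)$. The standard facts F1–F5 are listed in Section A.3.

### A.1 Proofs of the theorems

**Proof of Theorem 1.** Let $g$ be $\eta$ minus its projection on the closure of $\mathcal V_k$. Then $\|g\|^2=\langle g,\eta\rangle$, and $g_S=0$ for $|S|\le k$. Let $S$ contain each index independently with probability $t$. By Lemma 1, F1 and Lemma 2,
$$\mathbb E_S\|\eta-\eta_S\|^2\le b\,\mathbb E_S\sum_{j\notin S}\|I_j\|^2\le C(1-t).$$
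Lemma 3 now gives
$$\|g\|^2=\mathbb E_S\{\langle g,\eta-\eta_S\rangle+\langle g_S,\eta\rangle\}\le\|g\|\left\{C(1-t)^{1/2}+e^{-k(1-t)^b/(2b)}\right\}.$$
For $k\ge2$, take $1-t=k^{-1/(2b)}$. The case $k=1$ is trivial. ∎

**Proof of Theorem 2.** We may assume that $\varepsilon$ is smaller than a constant. The choice of $k$ gives $K=\varepsilon^{-o(1)}$ and $n_0\ge\varepsilon^{-5/2}\log p$.

*Cutpoints.* Let $F_j$ be the true marginal distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j\sup_x|\widehat F_j(x)-F_j(x)|\le\varepsilon$ with probability at least $1-\varepsilon$. Condition on a binning batch with this property and on a pilot with $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\varepsilon$.

Put $t_{jl}=\Phi^{-1}\{F_j(x_{jl})\}$, so that $W_j=\sum_l1(Z_j>t_{jl})$ and $t_{j0}=\Delta_j$. Positive values have no ties, so $|\Phi(t_{jl})-\Phi(\tilde t_{jl})|\le\varepsilon+1/n_0$. Since $|\tilde t_{jl}|\le k+M+1$,
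$$|t_{jl}-\tilde t_{jl}|\le\sqrt\varepsilon,\qquad|\widehat\Delta_0-\Delta_0|\le\sqrt\varepsilon,\qquad\Sigma\preceq\widehat\Sigma+\varepsilon I\preceq\Sigma+2\varepsilon I.\tag{1}$$
Both sets of cutpoints therefore lie in $[-2k,2k]$, have gaps in $[1/(2k),2/k]$, and have largest element at least $k/2$. Lemmas 4–6 refer to this setting.

Let $P$ be the law of $(Y,W)$. Couple it with $Q$ by taking $\tilde Z=Z+N$, where $N$ is an independent centered Gaussian vector with covariance $\widehat\Sigma+\varepsilon I-\Sigma$. By (1), $\|Y-\tilde Y\|\le C\varepsilon^{1/4}$.

*Approximation.* Let $f_1$ be the projection of $Y$ on $\mathcal V_k$ under $P$. Lemma 4 and Theorem 1, applied to $W$, give
$$\|Y-f_1(W)\|\le\|Y-\eta\|+Ck^{-c}.$$
Define $\tilde f_1$ and $f$ in $\mathcal V_k$ by $\mu^Q(\tilde f_1)=\mu^P(f_1)$ and $\mu^P(f)=\mu^Q(\tilde f)$. The projections $f_1(W)$ and $\tilde f(\tilde W)$ have norm at most one, so Lemma 5 bounds both contrast vectors by $K$. Lemma 6, the optimality of $\tilde f$, and Lemma 6 again give
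$$\|Y-f(W)\|\le\|\tilde Y-\tilde f(\tilde W)\|+K\varepsilon^{1/4}\le\|\tilde Y-\tilde f_1(\tilde W)\|+K\varepsilon^{1/4}\le\|Y-f_1(W)\|+2K\varepsilon^{1/4}.$$
Hence $\|f(W)-\eta\|^2=\|Y-f(W)\|^2-\|Y-\eta\|^2\le Ck^{-c}$.

*Calibration.* Put $\mu=\mu^P(f)$ and $\widehat\mu=\mu^P(\widehat f)$. For $|\nu|=r$, the function $\partial_\nu\widehat f$ is determined, up to an additive constant, by batches $r+1,\dots,k$. The difference $\mu_\nu-\widehat\mu_\nu$ is its centered average over batch $r$. By Lemma 5,
$$\mathbb E|\widehat\mu-\mu|_2^2=\frac1{n_0}\mathbb E\sum_\nu\operatorname{Var}_P(\partial_\nu\widehat f)\le\frac K{n_0}\left(|\mu|_2^2+\mathbb E|\widehat\mu-\mu|_2^2\right).$$
All terms are finite and $K/n_0\le1/2$. Rearranging and using Lemma 5 once more gives $\mathbb E\|\widehat f-f\|^2\le K/n_0$. The standard inequality $\mathcal E(\widehat\delta)\le2\|\widehat f(W)-\eta\|$ completes the proof. ∎

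**Proof of Theorem 3.** Take $\varepsilon=\exp(-C\alpha^{-C})$. Compute the pilot of Lemma 7 on half of the sample, and apply Theorem 2 to the other half. ∎

**Proof of Theorem 4.** Fix $a\in(0,1/8]$, small in terms of $\kappa$. Throughout, $Y=1(Z_0>0)$ and $X_j=\max(Z_j,0)$. We need not normalize the latent variances, since rescaling preserves Definition 1 and the graph.

*The term $\log p$.* Let one uniformly chosen covariate have latent correlation $a$ with $Z_0$, and let all other correlations vanish. On $n+1$ latent observations, the $\chi^2$ divergence of this mixture from the independent model is at most $(1-a^2)^{-(n+1)}/p$. This tends to zero if $n+1\le\log p$. Every classifier then has average error at least $1/2-o(1)$, whereas $R^*\le1/2-\arcsin(a)/\pi$. Thus $n^*\ge c\log p$.

*Construction for the second term.* Let $L_0$ be a large integer depending on $a$, and put
$$D=\lfloor d_*/L_0^2\rfloor,\qquad L=\lfloor\min\{D,(p/D^2)^{1/4}\}\rfloor,\qquad m=D^2L,\qquad n=\lceil D^2\log L\rceil.$$
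If $D<L_0$, the second term in the theorem is bounded and we are done. Otherwise $L\ge L_0$, and $n$ is at least a constant times that term. We show that $n$ observations do not suffice.

Form a tree rooted at covariate 1, with branching numbers $D,D,L$ and hence $m$ leaves. Its three levels of edges have weights $a/\sqrt D$, $a/\sqrt D$ and $a/\sqrt L$. The tree has at most $2m\le2p/L^3$ nodes. Designate $p'=\lfloor p/2\rfloor$ other covariates as *candidates*.

Each candidate $l$ is independently *active* with probability $\rho=m/p'$. An active candidate is joined to a uniformly random set $A_l$ of $D$ leaves by edges of weight $a/D$. Write $\theta_l=(a/D)1_{A_l}$ if $l$ is active, and $\theta_l=0$ otherwise. The prior is the law of $\theta$ conditioned on every leaf lying in at most $2D$ of the sets $A_l$. This event has probability at least $1-me^{-D/3}$, and $m\le D^3$. So with prior probability at least $1/2$, at least $m/2$ candidates are active.

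Let $J$ be the weighted adjacency matrix. The latent tree variables $T$ and candidate variables $H$ are centered Gaussian with precision matrix $I-J$. Given $T$, the $H_l$ are independent $N(\theta_l^\top T,1)$.

Let $w$ equal $1$ on candidates and $\sqrt{m/h}$ on a tree level of size $h$. Then $Jw\le3aw$ entrywise. The Schur test and the Neumann series give
$$\|J\|_{\rm op}\le3a,\qquad (I-J)^{-1}\ge0\ \text{ entrywise},\qquad(I-J)^{-1}w\le2w.\tag{2}$$

All remaining latent covariates are independent standard normal. Call one of them $Z_*$, and put $Z_0=a(Z_*+Z_1)+\zeta$, with $\zeta$ independent standard normal. Then $\beta^*$ has two non-zero entries, and all degrees are at most $2D+2\le d$. The full precision matrix is within an absolute multiple of $a$ of the identity in operator norm, so Assumption 2 holds for small $a$.

*The candidates look like noise.* Draw $\theta$ from the prior and then $2n$ observations, with latent data matrices $\mathbf T$ and $\mathbf H$. Let $\mathsf N$ denote a standard Gaussian law, and put $\mathcal K=\mathbb E\,\mathrm{KL}\{\mathcal L(\mathbf H\mid\mathbf T)\,\|\,\mathsf N\}$.

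As in Cai and Zhou (2012), we treat one candidate at a time. Apply the chain rule over the columns $\mathbf H^l$. By convexity, conditioning also on $\theta_{-l}$ increases the $l$th term. Given $(\mathbf T,\theta_{-l})$, the other columns are independent of $\mathbf H^l$. Therefore
$$\mathcal K\le\sum_l\mathbb E\,\mathrm{KL}\{\mathcal L(\mathbf H^l\mid\mathbf T,\theta_{-l})\,\|\,\mathsf N\}\le\sum_l\mathbb E\,\chi^2\{\mathcal L(\mathbf T,\mathbf H^l\mid\theta_{-l})\,\|\,P_0\},\tag{3}$$
where $P_0$ is the law with the same $\theta_{-l}$ and with $\theta_l=0$.

Let $\Gamma$ be the covariance of $T$ under $P_0$. For $\theta_l=\vartheta=(a/D)1_A$, the likelihood ratio of one observation is $(1-\vartheta^\top\Gamma\vartheta)^{1/2}\exp(H_l\vartheta^\top T)$. Let $\Lambda_A$ be the product over the $2n$ observations. For a second set $A'$, put $x=\vartheta^\top\Gamma\vartheta$, $x'=\vartheta'^\top\Gamma\vartheta'$ and $y=\vartheta^\top\Gamma\vartheta'$. All three lie in $[0,2a^2/D]$. Gaussian integration gives
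$$\mathbb E_0\Lambda_A\Lambda_{A'}=\left\{\frac{(1-x)(1-x')}{1-x-x'-2y}\right\}^n\le e^{2nxx'+4ny}\le L\exp\Big(t\sum_{v\in A'}u_v\Big),$$
where $u=\Gamma1_A$ and $t=4na^2/D^2\le\frac12\log L$.

By (2), the leaf entries of $u$ lie in $[0,2]$ and sum to at most $2D$. Sampling without replacement has a smaller moment generating function than sampling with replacement (Hoeffding, 1963, Theorem 4). Thus, for uniform $A'$,
$$\mathbb E_{A'}\exp\Big(t\sum_{v\in A'}u_v\Big)\le(1+De^{2t}/m)^D\le e.$$
Given $\theta_{-l}$, each set $A$ has prior probability at most $2\rho/\binom mD$, because $\theta_l=0$ is always allowed. Each term in (3) is therefore at most $4e\rho^2L$. It follows that $\mathcal K\le33D^4L^3/p\le33n/L$.

Next factor the mixture density $\bar p$ over observations, writing $T_i,H_i$ for the rows:
$$\bar p(\mathbf H\mid\mathbf T)=\prod_i\bar p(H_i\mid T_{\le i},H_{<i})\prod_i\frac{\bar p(T_i\mid T_{<i},H_{<i})}{\bar p(T_i\mid T_{<i})}.$$
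The expected logarithm of the second product is a sum of conditional mutual informations, so it is nonnegative. Hence some $i\in\{n+1,\dots,2n\}$ satisfies
$$\mathbb E\,\mathrm{KL}\{\mathcal L(H_i\mid T_{\le i},H_{<i})\,\|\,\mathsf N\}\le33/L.$$

*Conclusion.* Train any classifier on the first $n$ observations and test it on observation $i$. The label and the remaining covariates are functions of $T$ and independent noise. By Pinsker's inequality, replacing $H_i$ by independent Gaussian noise changes the average error by at most $5/\sqrt L$.

After this replacement, the error given $\theta$ is at least $R^\circ_\theta$, the Bayes risk without the candidates. By Lemma 8, the average excess risk is at least
$$\mathbb E(R^\circ_\theta-R^*_\theta)-5/\sqrt L\ge c_0/2-5/\sqrt{L_0}\ge c_0/4$$
for large $L_0$. ∎

### A.2 Main supporting lemmas

Lemmas 1–3 hold whenever each $X_j$ is a nondecreasing function of $Z_j$. Lemma 1 holds for any latent covariance with eigenvalues in $[1/\kappa,2\kappa]$, so it also applies under $Q$.

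**Lemma 1.** *Let $V_i=U_{j(i)}+\sigma_i\zeta_i$, where the $\zeta_i$ are independent standard normal variables independent of $U$, $\sigma_i^2\ge\sigma^2/2$, and each index $j$ is used at most twice. Let $\mathcal G$ be generated by nondecreasing, possibly constant, functions of the individual $V_i$. Put $b=1+16\kappa^2$. For every square-integrable $f(V)$,*
$$\mathbb E\operatorname{Var}(f\mid\mathcal G)\le b\,\mathbb E\operatorname{Var}(f\mid\mathcal G,U).$$
*If $f_i$ is a function of $(\mathcal G,V_i)$ with $\mathbb E(f_i\mid\mathcal G)=0$, then*
$$\Big\|\sum_if_i\Big\|^2\le b\sum_i\|f_i\|^2.\tag{4}$$
*Moreover,*
$$\sum_i\|\mathbb E(Y\mid\mathcal G,V_i)-\mathbb E(Y\mid\mathcal G)\|^2\le b.\tag{5}$$

*Proof.* By approximation, take $f$ bounded. Conditioning on $\mathcal G$ confines each $V_i$ to an interval, possibly a point. The likelihood of $U$ is log-concave, so by F2 the conditional law of $U$ has Poincaré constant at most $2\kappa$.

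Given $(\mathcal G,U)$, the $V_i$ are independent with variances at most $\sigma_i^2$. For $\bar f=\mathbb E(f\mid\mathcal G,U)$,
$$\partial\bar f/\partial U_j=\sum_{i:j(i)=j}\sigma_i^{-2}\operatorname{Cov}(f,V_i\mid\mathcal G,U).$$
Bessel's inequality gives $|\nabla\bar f|_2^2\le8\kappa\operatorname{Var}(f\mid\mathcal G,U)$. The law of total variance proves the first claim, and conditional independence gives (4).

For (5), call the differences $f_i$. Then $\sum\|f_i\|^2=\langle Y,\sum f_i\rangle\le(b\sum\|f_i\|^2)^{1/2}$. ∎

**Lemma 2.** *We have $\sum_j\|I_j\|^2\le C$. If $A_j$ are events, possibly on a larger probability space, with $\mathbb P(A_j\mid X_{-j})\le\rho$, then $\sum_j\mathbb E(I_j^21_{A_j})\le C\rho^c$.*

*Proof.* Let $X_j'$ be a conditionally independent copy of $X_j$ given $U$, and put $\eta_{+j}=\mathbb E(Y\mid X,X_j')$. By symmetry, $\eta_{+j}$ is equally far from $\eta$ and from $\eta(X_{-j},X_j')$. Lemma 1 gives
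$$\|I_j\|^2\le\tfrac b2\|\eta-\eta(X_{-j},X_j')\|^2\le2b\|\eta_{+j}-\eta\|^2.$$
The first claim follows from (5) and Jensen's inequality.

For the second, put $\varsigma^2=\sigma^2/2$. Write $V_j=U_j+\varsigma\zeta'$ and $Z_j=V_j+\varsigma\zeta$, with $\zeta,\zeta'$ independent standard normal. Let $h_j=\mathbb E(Y\mid X_{-j},V_j)-\eta_{-j}$, so that $I_j=\mathbb E(h_j\mid X)$. Replacing $V_j$ by a conditionally independent copy $V_j'$ given $U$ shows that
$$\|h_j\|\le\|\mathbb E(Y\mid X,V_j')-\eta\|+\|I_j\|.$$
Hence $\sum_j\|h_j\|^2\le C$.

Now work conditionally on $X_{-j}$. Let $\varphi$ be the density of $\varsigma\zeta$. Let $\psi(z)=\mathbb E\varphi(z-V_j)$ be the density of $Z_j$, with mode $z_*$. By F2 and the convolution formula, $1/\kappa\le-(\log\psi)''\le1/\varsigma^2$. In particular, $\psi(z)\ge ce^{-C(z-z_*)^2}$.

For any $u$ we have $\varphi(x)^2\le Ce^{u^2/\varsigma^2}\varphi(x+u)$. Take $u=\varsigma^2(z-z_*)/(2\kappa)$. Concavity of $\log\psi$ gives
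$$\mathbb E\varphi(z-V_j)^2\le Ce^{u^2/\varsigma^2}\psi(z+u)\le C\psi(z)e^{-c(z-z_*)^2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(h_j\mid Z_j=z)^2\le C\,\mathbb E(h_j^2)\,e^{-c(z-z_*)^2}/\psi(z).$$
Raise this to the power $1+\gamma$ and integrate against $\psi$. For a small constant $\gamma>0$, the lower bound on $\psi$ and Jensen's inequality give $\mathbb E|I_j|^{2+2\gamma}\le C(\mathbb Eh_j^2)^{1+\gamma}$. Hölder's inequality yields $\mathbb E(I_j^21_{A_j})\le C\rho^{\gamma/(1+\gamma)}\mathbb Eh_j^2$. Average over $X_{-j}$ and sum over $j$. ∎

Inequality (4) is a form of spectral independence (Anari et al., 2020). We claim no novelty for the kind of decay estimate in the next lemma; see the references in Section 1. The proof is a discrete version of the Rayleigh quotient monotonicity of Klartag and Putterman (2021).

**Lemma 3.** *Suppose that $g(X)\in L^2$ and $g_S=0$ for all $|S|\le k$. If $S$ contains each index independently with probability $t\in(0,1)$, then $\mathbb E_S\|g_S\|^2\le\|g\|^2e^{-k(1-t)^b/b}$.*

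*Proof.* Assume $g\ne0$. Put $F(S)=\|g_S\|^2$ and $\Psi(t)=\mathbb E_SF(S)$. The polynomial $\Psi$ is positive on $(0,1]$ and vanishes to order greater than $k$ at zero. Thus $\omega(t)=t\Psi'(t)/\Psi(t)$ satisfies $\omega(0+)\ge k$.

For $j\notin T$, let $u_{j,T}=g_{T\cup j}-g_T$, so that $\|u_{j,T}\|^2=F(T\cup j)-F(T)$. Put
$$F_{jl}(S)=F(S)-F(S\setminus j)-F(S\setminus l)+F(S\setminus\{j,l\}).$$
With sums over ordered pairs, differentiation gives
$$t\Psi'=\mathbb E_S\sum_{j\in S}\|u_{j,S\setminus j}\|^2,\qquad(1-t)\Psi'=\mathbb E_S\sum_{j\notin S}\|u_{j,S}\|^2,\qquad t^2\Psi''=\mathbb E_S\sum_{j\ne l\in S}F_{jl}(S).$$

Let $L_S=\sum_{j\in S}u_{j,S\setminus j}$. Then $\mathbb E_S\langle g_S,L_S\rangle=t\Psi'$. For $T=S\setminus\{j,l\}$, the tower property gives
$$\langle u_{j,S\setminus j},u_{l,S\setminus l}\rangle=F_{jl}(S)+\langle u_{j,T},u_{l,T}\rangle.$$
Changing the summation variable from $S$ to $T$ and applying (4), we obtain
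$$\mathbb E_S\|L_S\|^2=t\Psi'+t^2\Psi''+\frac{t^2}{(1-t)^2}\mathbb E_T\sum_{j\ne l\notin T}\langle u_{j,T},u_{l,T}\rangle\le t\Psi'+t^2\Psi''+\frac{(b-1)t^2}{1-t}\Psi'.$$
The Cauchy–Schwarz inequality $(t\Psi')^2\le\Psi\,\mathbb E_S\|L_S\|^2$ therefore implies $\omega'\ge-(b-1)\omega/(1-t)$. Hence $\omega(t)\ge k(1-t)^{b-1}$, and
$$\log\frac{\Psi(1)}{\Psi(t)}=\int_t^1\frac{\omega(u)}u\,du\ge\frac{k(1-t)^b}b.\qquad∎$$

**Lemma 4.** *In the setting of (1), $\|Y-\mathbb E(Y\mid W)\|\le\|Y-\eta\|+Ck^{-c}$.*

*Proof.* Put $\tau=k^{-1/2}$ and $Z^\tau=\sqrt{1-\tau}\,Z+\sqrt\tau Z'$, where $Z'$ is an independent copy of $Z$. Let $(Y^\tau,X^\tau)$ be the corresponding observation, and put $F(Z)=\mathbb E\{\eta(X^\tau)\mid Z\}$. Since $\mathbb P(Y\ne Y^\tau)\le C\sqrt\tau$, Jensen's inequality gives $\|Y-F\|\le\|Y-\eta\|+C\tau^{1/4}$. It suffices to bound $\mathbb E\operatorname{Var}(F\mid W)$. By Lemma 1 and F1,
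$$\mathbb E\operatorname{Var}(F\mid W)\le b\sum_j\mathbb E\operatorname{Var}(F\mid U,W_j,Z_{-j}).$$
We split each term according to the bin $W_j$.

The bounded bins have length at most $2/k$. By F2 and F4 they contribute at most $Ck^{-2}\mathbb E|\nabla F|_2^2\le C/k$.

On the top bin, $Z_j>k/2$. By F2 and F4, the top bins contribute at most
$$Ck^{-2}\sum_j\mathbb E\{Z_j^2(\nabla_jF)^2\}\le Ck^{-2}\tau^{-2}=C/k.$$

For the zero bin, let $\check Z$ be $Z$ with $Z_j$ redrawn given $(U,W_j)$, and define $\check Z^\tau$ with the same $Z'$. On $\{W_j=0\}$, the covariates $X^\tau$ and $\check X^\tau$ agree outside the event
$$A_j=\{W_j=0,\ \max(Z_j^\tau,\check Z_j^\tau)>\Delta_j\}.$$
By Jensen's inequality and exchangeability, the zero bins contribute at most $C\sum_j\mathbb E\{I_j(X^\tau)^21_{A_j}\}$.

We can write $Z=\sqrt{1-\tau}\,Z^\tau+\sqrt\tau Z''$, with $Z''\sim N(0,\Sigma)$ independent of $Z^\tau$. Given $Z''$, the event $Z_j\le\Delta_j<Z_j^\tau$ confines $Z_j^\tau$ to an interval of length at most $C\sqrt\tau(1+|Z_j''|)$. The density of $Z_j^\tau$ given $X^\tau_{-j}$ is at most $1/\sigma$. Hence $\mathbb P(A_j\mid X^\tau_{-j})\le C\sqrt\tau$, and Lemma 2 bounds the last contribution by $C\tau^c$. ∎

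**Lemma 5.** *In the setting of (1), under either $P$ or $Q$, every $f\in\mathcal V_k$ satisfies*
$$\max\{\|f\|^2,|\mu(f)|_2^2\}\le\sum_\nu\|\partial_\nu f\|^2\le K\min\{\|f\|^2,|\mu(f)|_2^2\}.$$

*Proof.* The first inequality is immediate. Put $s_r=\sum_{|\nu|=r}\|\partial_\nu f\|^2$, so that $s_{k+1}=0$. By Lemma 1 and F1, $\operatorname{Var}h(W)\le b\sum_{j,l}\|\partial_{jl}h\|^2$ for every $h$. Therefore
$$\sum_{|\nu|=r}\operatorname{Var}(\partial_\nu f)\le bk\,s_{r+1},\qquad s_r\le\sum_{|\nu|=r}\mu_\nu^2+bk\,s_{r+1}.\tag{6}$$
Downward induction gives $\sum_rs_r\le K|\mu|_2^2$.

Let $W'$ be a conditionally independent copy of $W$ given $U$, and put $\mathsf D_Sf=\sum_{R\subset S}(-1)^{|R|}f(W'_R,W_{R^c})$. Given $U$, the Hoeffding decomposition $f=\sum_Tf^{(T)}$ has only terms with $|T|\le k$, and
$$\mathbb E\{(\mathsf D_Sf)^2\mid U\}=2^{|S|}\sum_{T\supset S}\mathbb E\{(f^{(T)})^2\mid U\}.$$
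Thus $\sum_S\|\mathsf D_Sf\|^2\le3^k\|f\|^2$.

For $\nu$ with support $S$, let $E_\nu=\{W_S=\nu_S,\ W'_S=0\}$. On this event $\mathsf D_Sf=\partial_\nu f$, and events with the same support are disjoint. The latent vector behind $(W_S,W'_S)$ has dimension at most $2k$ and covariance eigenvalues in $[\sigma^2,4\kappa]$. The event $E_\nu$ contains a cube of side $1/(2k)$ whose coordinates are bounded by $3k$. Hence $\mathbb P(E_\nu)\ge e^{-Ck^3}$, and
$$e^{-Ck^3}\mu_\nu^2\le2\mathbb E\{(\partial_\nu f)^21_{E_\nu}\}+2\operatorname{Var}(\partial_\nu f).$$
Summing and using (6) gives $s_r\le e^{Ck^3}(\|f\|^2+s_{r+1})$. A second downward induction completes the proof. ∎

**Lemma 6.** *In the setting of (1), if $f,\tilde f\in\mathcal V_k$ satisfy $\mu^P(f)=\mu^Q(\tilde f)=\mu$, then $\|f(W)-\tilde f(\tilde W)\|^2\le K\sqrt\varepsilon\,|\mu|_2^2$.*

*Proof.* For any functions $h,\tilde h$, let $G=h(W)-\tilde h(\tilde W)$ and $\bar G=\mathbb E(G\mid U,N)$. Gaussian differentiation gives
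$$\nabla_U\bar G=\sigma^{-1}\mathbb E(G\xi\mid U,N),\qquad\nabla_N\bar G=\sigma^{-1}\mathbb E[\{G-h(W)\}\xi\mid U,N].$$
The covariance of $N$ is at most $2\varepsilon I$. The Gaussian Poincaré inequality and Bessel's inequality give
$$\operatorname{Var}G\le C\,\mathbb E\operatorname{Var}(G\mid U,N)+C\varepsilon\|h(W)\|^2.$$

We apply F1 in $\xi$. Put $G_{jl}=\partial_{jl}h(W)-\partial_{jl}\tilde h(\tilde W)$. Subtracting from $G$ its value with $W_j$ and $\tilde W_j$ both set to zero leaves
$$\sum_l1(\tilde W_j=l)\,G_{jl}+\sum_l\{1(W_j=l)-1(\tilde W_j=l)\}\,\partial_{jl}h(W).$$
At most three summands are non-zero. Given $(U,N,\xi_{-j})$, each difference of indicators is non-zero with probability at most $C(|N_j|+\sqrt\varepsilon)$. The variable $\partial_{jl}h(W)$ depends only on $(U,\xi_{-j})$, so it is independent of $N$. Consequently,
$$\operatorname{Var}G\le C\sum_{j,l}\|G_{jl}\|^2+C\sqrt\varepsilon\Big(\|h(W)\|^2+\sum_{j,l}\|\partial_{jl}h(W)\|^2\Big).$$

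Take $h=\partial_\nu f$ and $\tilde h=\partial_\nu\tilde f$. The mean contrasts agree, so $\mathbb EG=0$. Let $e_r=\sum_{|\nu|=r}\|\partial_\nu f(W)-\partial_\nu\tilde f(\tilde W)\|^2$, and define $s_r$ for $f$ as in Lemma 5. Then
$$e_r\le Ck\,e_{r+1}+Ck\sqrt\varepsilon\,(s_r+s_{r+1}),\qquad e_{k+1}=0.$$
Downward induction and Lemma 5 bound $e_0$ as claimed. ∎

**Lemma 7.** *Under Assumptions 1–3, let $0<\varepsilon<1/2$. The dense pilot satisfies $\mathbb P(\|\widehat\Sigma-\Sigma\|_{\rm op}>\varepsilon)\le\varepsilon$ if $n\ge C\varepsilon^{-4}p$. The sparse pilot does so if $n\ge C\varepsilon^{-4}d^2\log p$ and $\lambda=C_1\sqrt{\log(p/\varepsilon)/n}$, for a suitable constant $C_1$.*

*Proof.* Let $\Gamma=\operatorname{Cov}(B)$ and $\pi=\mathbb EB$, with empirical versions $\widehat\Gamma$ and $\widehat\pi$. Put $e_{jl}=|\widehat\Gamma_{jl}-\Gamma_{jl}|+|\widehat\pi_j-\pi_j|+|\widehat\pi_l-\pi_l|$.

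For $j\ne l$, $\Gamma_{jl}=\int_0^{\Sigma_{jl}}\phi_2(\Delta_j,\Delta_l;r)\,dr$, where $\phi_2$ is the bivariate normal density. The map from $(\Sigma_{jl},\Delta_j,\Delta_l)$ to $(\Gamma_{jl},\pi_j,\pi_l)$ therefore has a smooth inverse. The true parameters lie in a fixed compact set, since $|\Sigma_{jl}|\le1-1/\kappa$. At zero correlation, the first component of the inverse has gradient $(a_ja_l,0,0)$, where $a_j=1/\phi(\Delta_j)$. With $A=\operatorname{diag}(a_j)$, Taylor's theorem gives
$$\widehat R-\Sigma=A(\widehat\Gamma-\Gamma)A+E,\qquad|E_{jl}|\le C(|\Sigma_{jl}|e_{jl}+e_{jl}^2).\tag{7}$$
The same bound holds trivially on the diagonal, and when $e_{jl}$ exceeds a constant.

By F5, $B-\pi$ is sub-Gaussian with a constant parameter. For $n\ge p$ this gives $\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm op}\le C\sqrt{p/n}$. Also $\mathbb E\|E\|_F^2\le C(\|\Sigma\|_F^2/n+p^2/n^2)\le Cp/n$. Markov's inequality proves the dense case.

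In the sparse case, the sample size makes $d\lambda$ an arbitrarily small multiple of $\varepsilon$. Each column $\omega$ of $\Omega$ has $|\omega|_2\le\kappa$, so
$$|E\omega|_\infty\le C\big(\max e_{jl}+\sqrt d\max e_{jl}^2\big).$$
Bernstein's inequality, F5 and (7) show that, with probability at least $1-\varepsilon$, both $|\widehat R-\Sigma|_\infty$ and $|\widehat R\Omega-I|_\infty$ are at most $\lambda$.

Each true column is then feasible. Its estimation error $v$ satisfies $|v|_1\le2\sqrt{d+1}\,|v|_2$ and
$$|v|_2^2/\kappa\le v^\top\Sigma v\le2\lambda|v|_1+\lambda|v|_1^2.$$
Hence $|v|_1\le Cd\lambda$. Symmetrization at most doubles the maximum column error, which bounds the operator norm of a symmetric matrix. Inverting $\widehat\Omega$ proves the claim. ∎

**Lemma 8.** *In the construction for Theorem 4, there are $c_0,D_0>0$, depending only on $a$, such that $R_\theta^\circ-R_\theta^*\ge c_0$ whenever $D\ge D_0$ and at least $m/2$ candidates are active.*

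*Proof.* Let $\mathcal F$ be generated by the observed tree covariates. Put $h_z=\Phi\{a(z+Z_1)\}$, and let $z_0$ solve $\mathbb E(h_{z_0}\mid\mathcal F)=1/2$. On $\{X_1=0\}$ we have $z_0>0$, and the Bayes rule without the candidates is $1(Z_*>z_0)$.

*Perturbing the rule.* Given $(T,H)$, the error $r(z)$ of the rule $1(Z_*>z)$ satisfies $r'(z)=(2h_z-1)\phi(z)$ and $|r''|\le1$. On $\{X_1=0\}$ it is decreasing for $z\le0$.

Let $S=m^{-1/2}\sum_{l\text{ active}}X_l$. At most $2m$ candidates are active, so the Gaussian Poincaré inequality gives $\operatorname{Var}S\le4$. Define the linear functional
$$G(V)=\mathbb E\{1(X_1=0)\,\phi(z_0)\operatorname{Cov}(h_{z_0},V\mid\mathcal F)\},$$
which satisfies $|G(V)|^2\le\operatorname{Var}V$.

On $\{X_1=0\}$, replace the threshold $z_0$ by the positive part of $z_0-t\{S-\mathbb E(S\mid\mathcal F)\}$. The new rule is a function of $X$, and taking the positive part cannot increase $r$. By Taylor's theorem the error falls by at least $2tG(S)-2t^2$. Hence $R^\circ_\theta-R^*_\theta\ge G(S)^2/2$.

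*Reduction to one leaf.* We have $G(S)=G\{\mathbb E(S\mid T)\}$ and $\mathbb E(S\mid T)=m^{-1/2}\sum_{l\text{ active}}\psi(\theta_l^\top T)$, where $\psi'=\Phi$. Replace $\psi(u)$ by $u/2$. By (2) and the Poincaré inequality, the difference has variance at most $Cm^{-1}\sum_l\mathbb E(\theta_l^\top T)^2\le C/D$.

There are at least $mD/2$ edges between candidates and leaves. So if $G(Z_v)\ge c/\sqrt m$ for every leaf $v$, then $G(S)\ge ac/4-C/\sqrt D$, and the lemma follows.

*One leaf.* Let $V_0=Z_1,V_1,V_2,V_3=Z_v$ be the latent variables on the path to $v$. The edge weights $J_1,J_2,J_3$ on this path have product $a^3/\sqrt m$. Let $\mathcal F'$ be generated by $\mathcal F$ and the coordinates of $(T,H)$ off the path. By F3 and the law of total covariance,
$$\operatorname{Cov}(h_{z_0},Z_v\mid\mathcal F)\ge\mathbb E\{\operatorname{Cov}(h_{z_0},Z_v\mid\mathcal F')\mid\mathcal F\},\qquad\operatorname{Cov}(h_{z_0},Z_v\mid\mathcal F')\ge0.$$

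Let $u_i$ be the weighted sum of the off-path neighbors of $V_i$ in $J$. It is centered Gaussian with variance at most one. By F3, all four $V_i$ are nonpositive with probability at least $1/16$. Also $\mathbb P(z_0>C_2)\le2\mathbb E(1-h_{C_2})$. For a large constant $C_2$, the $\mathcal F'$-measurable event
$$\{V_i\le0\text{ and }|u_i|\le C_2\text{ for all }i,\quad z_0\le C_2\}$$
therefore has probability at least $1/32$.

On this event, the conditional density of the path is proportional to
$$\exp\Big\{\sum_{i=0}^3(u_ix_i-x_i^2/2)+\sum_{i=1}^3J_ix_{i-1}x_i\Big\},\qquad x\in(-\infty,0]^4.$$
This is a Markov chain whose initial and transition densities are at least $c$ when their arguments lie in $[-1,0]$. Put $f_3(x)=x$ and $f_{i-1}(x)=\mathbb E\{f_i(V_i)\mid V_{i-1}=x\}$. Then
$$f_{i-1}'(x)=J_i\operatorname{Cov}\{f_i(V_i),V_i\mid V_{i-1}=x\}.$$
A covariance is half the expected product of the differences between two independent copies. By induction, each $f_i$ is therefore nondecreasing, and $\inf_{[-1,0]}f'_{i-1}\ge cJ_i\inf_{[-1,0]}f_i'$. The same identity gives
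$$\operatorname{Cov}(h_{z_0},Z_v\mid\mathcal F')=\operatorname{Cov}\{h_{z_0},f_0(V_0)\mid\mathcal F'\}\ge cJ_1J_2J_3.$$
Thus $G(Z_v)\ge c/\sqrt m$. ∎

### A.3 Supporting facts based on existing results

**F1** (Efron–Stein; Boucheron et al., 2013). If $f$ is a function of independent variables and $f_j$ does not depend on the $j$th one, then $\operatorname{Var}f\le\sum_j\|f-f_j\|^2$.

**F2** (Brascamp and Lieb, 1976; Payne and Weinberger, 1960). Suppose $V(x)-|x|_2^2/(2\lambda)$ is convex, with the value $+\infty$ allowed. The law with density proportional to $e^{-V}$ satisfies the Poincaré inequality $\operatorname{Var}f\le\lambda\mathbb E|\nabla f|_2^2$, and its marginals have the same convexity property. A log-concave law on an interval of length $\ell$ has Poincaré constant at most $\ell^2$.

**F3** (Karlin and Rinott, 1980). Consider a density proportional to $\exp(x^\top Jx/2)\prod_j\psi_j(x_j)$, where $J$ has nonnegative entries. Nondecreasing functions have nonnegative covariance. Their conditional expectations given some of the coordinates are nondecreasing in those coordinates.

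**F4** (Hermite expansion and Gaussian integration by parts). Under Assumption 2, if $|f|\le1$ and $F(z)=\mathbb Ef(\sqrt{1-\tau}\,z+\sqrt\tau Z)$, then $\mathbb E|\nabla F(Z)|_2^2\le C/\tau$ and $\mathbb E\|\nabla^2F(Z)\|_F^2\le C/\tau^2$. For smooth $h$, $\mathbb E\{Z_j^2h(Z)^2\}\le C\,\mathbb E\{h(Z)^2+|\nabla h(Z)|_2^2\}$.

**F5** (Barber and Kolar, 2018, Lemma 4.5; Vershynin, 2018). If $G\sim N(\mu,\Sigma)$, then $\operatorname{sign}(G)-\mathbb E\operatorname{sign}(G)$ is sub-Gaussian with variance proxy $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. For a sub-Gaussian vector with bounded parameter in dimension $O(p)$, the sample covariance has expected operator norm error $O(\sqrt{p/n})$ when $n\ge p$.

## References

Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures.

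Avram, F. and Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. *Ann. Probab.* 15.

Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46.

Bhattacharyya, A., Daskalakis, C., Gouleakis, T. and Wang, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

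Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40.

Chandrasekaran, G., Gaitonde, J., Moitra, A. and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Chung, H. C., Ni, Y. and Gaynanova, I. (2022). Sparse semiparametric discriminant analysis for high-dimensional zero-inflated data. arXiv:2208.03734. Journal version: *J. Mach. Learn. Res.* 26(210), 2025.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *J. R. Stat. Soc. B* 79.

Feng, W., Yang, X., Yu, Y. and Zhang, Y. (2026). Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303.

Han, F., Zhao, T. and Liu, H. (2013). CODA: High dimensional copula discriminant analysis. *J. Mach. Learn. Res.* 14.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

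Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.

Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

Le Morvan, M., Josse, J., Moreau, T., Scornet, E. and Varoquaux, G. (2020). NeuMiss networks: differentiable programming for supervised learning with missing values. arXiv:2007.01627.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal. *J. Mach. Learn. Res.* 10.

Mai, Q. and Zou, H. (2015). Sparse semiparametric discriminant analysis. *J. Multivariate Anal.* 135.

Payne, L. E. and Weinberger, H. F. (1960). An optimal Poincaré inequality for convex domains. *Arch. Ration. Mech. Anal.* 5.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yoon, G., Carroll, R. J. and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107.

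Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* 11.

Zhao, Y. and Wegkamp, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.
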